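# An elementary proof of the consistency rate of kernel estimates in strongly mixing functional autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under moment and strong mixing conditions, Zhu and Politis (2017) expanded the kernel estimator of a functional autoregressive operator, at a fixed point and in the Hilbert norm, into a bias and a stochastic remainder. Their proof rests on a central limit theorem for mixing arrays in Hilbert space. We obtain the same rate from Chebyshev's inequality and one variance bound, which is proved from scratch. The published statement needs two amendments. The bias must carry a plus sign and be computed at the actual bandwidth. When the claimed rate is unbounded, a further condition is needed, and local boundedness of the operator suffices. Counterexamples show that neither amendment can be omitted. We also show that, for a symmetric semi-metric, the hypotheses of the accompanying bootstrap theorems are contradictory.

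**MSC 2010 subject classifications:** 62G08, 62G20, 62M10, 62G09.

**Keywords and phrases:** Functional time series, kernel estimator, α-mixing, covariance inequality, bootstrap.

## 1. Introduction

A series of curves observed over time is often forecast through the first-order functional autoregression, or FAR(1) model,

$$\mathcal X_{i+1}=\Psi(\mathcal X_i)+\mathcal E_{i+1}.\tag{1.1}$$

The linear theory is set out in Bosq (2000) [1]. For nonlinear $\Psi$ one turns to the kernel methods of Ferraty and Vieu (2006) [7]. With a scalar response these were analyzed by Ferraty et al. (2007) [5] for independent data, and by Masry (2005) [13] and Delsol (2009) [4] under strong mixing. Ferraty et al. (2012) [6] treated independent data with a functional response.

Zhu and Politis (2017) [18] brought this theory to model (1.1). Their Theorem 4.4, the subject of this paper, gives the bias and the rate of convergence of the estimator in the Hilbert norm. Its proof takes a linearization from [6], bounds moments through Hölder's inequality and small ball asymptotics, and then invokes the Hilbert space central limit theorem of Politis and Romano (1994) [15].

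Related results rely on other assumptions. Krebs (2018) [8] and Krebs and Franke (2018) [9] obtain Gaussian limits under conditions on conditional small ball probabilities and on moments of all orders. Lian (2011) [11] obtains almost sure rates for a Lipschitz operator under $m$-approximability. Conditions under which nonlinear functional autoregressions are mixing are given by Suzuki and Terada (2026) [17].

Our proof uses no limit theorem and no linearization. Once the estimator is centered at the ratio of the expectations of its numerator and denominator, its error is exactly a centered sum divided by the sum of the weights. One variance bound controls both sums. The small ball probability enters that bound in the same way as a mixing coefficient, which removes the Hölder step as well. The complete argument is Section 6.1.

The ingredients are classical. The scalar covariance bound is of the type due to Davydov (1968) [2]. We derive it from Hoeffding's identity (see Lehmann (1966) [10]) by the method of Rio (1993) [16]. Hilbert space versions are due to Dehling and Philipp (1982) [3] and Merlevède et al. (1997) [14], and our lemma could be deduced from them. We prove it directly by a randomization that goes back to Marcinkiewicz and Zygmund (1939) [12]. The centering is standard, as in [8], and the bias calculation follows [5, 6]. Our contribution is the short route to the theorem, together with the corrections to [18].

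Sections 2 and 3 fix the model and the assumptions. Section 4 states the theorem and the two amendments it requires. Section 5 explains why the bootstrap theorems of [18] hold only vacuously. The proofs are in Section 6.

## 2. The FAR(1) model

Let $\mathbb H$ be a separable Hilbert space with orthonormal basis $\{e_k\}$. Let $d$ be a Borel semi-metric on $\mathbb H$: it is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Neighborhoods and balls refer to $d$.

The sequence $\{\mathcal X_i\}$ is strictly stationary and satisfies (1.1), with

$$E(\mathcal E_{i+1}\mid\mathcal X_i)=0,\qquad E(\|\mathcal E_{i+1}\|^2\mid\mathcal X_i)=\sigma^2<\infty .$$

In [18] the innovations are also i.i.d. Our proofs do not need this, although all our counterexamples satisfy it. The mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all $A\in\sigma(\mathcal X_i:i\le j)$ and all $B\in\sigma(\mathcal X_i:i\ge j+k)$.

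Fix $\chi\in\mathbb H$, a kernel $K$ and bandwidths $h=h_n$. The estimator is

$$\hat\Psi_h(\chi)=\frac1{D_n}\sum_{i=1}^{n-1}K_i\mathcal X_{i+1},\qquad K_i=K\Big(\frac{d(\mathcal X_i,\chi)}h\Big),\qquad D_n=\sum_{i=1}^{n-1}K_i .$$

We set it equal to $0$ when $D_n=0$.

## 3. Assumptions and notations

Write $F_\chi(t)=P(d(\mathcal X_1,\chi)\le t)$, $F=F_\chi(h)$ and

$$\varphi_k(s)=E\big[\langle\Psi(\mathcal X_1)-\Psi(\chi),e_k\rangle\mid d(\mathcal X_1,\chi)=s\big].$$

The following conditions are among those of Theorem 4.4 in [18], and we keep their labels.

- **(A4)** $K$ vanishes outside $[0,1]$. On $[0,1]$ it is continuously differentiable and nonincreasing, with $K(1)>0$.
- **(C1)** $F_\chi(0)=0$.
- **(C2)** There are $\beta>0$, $\lambda\in(0,1]$ and constants $L_k$ with $\sum_kL_k^2<\infty$ such that each $\varphi_k$ is differentiable on $[0,\beta]$, $\varphi_k(0)=0$, and $|\varphi_k'(s)-\varphi_k'(0)|\le L_ks^\lambda$ on $[0,\beta]$.
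- **(C3)** $h\to0$, $nF\to\infty$ and $(nF)^{1/2}h^{1+\lambda}\to0$.

In addition, for some $\delta'>\delta>0$:

- **(i)** $\frac{2+\delta}{2+\delta'}+\frac{(1-\delta)(2+\delta)}2\le1$.
- **(ii)** $E\|\mathcal X_1-\Psi(\chi)\|^{2+\delta'}<\infty$.
- **(iii)** $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.

That theorem also assumes continuity of the coordinates of $\Psi$ near $\chi$ and summability of $\varphi_k'(0)$. We need neither. Put

$$\theta=\frac\delta{2+\delta},\qquad \kappa=\theta+\frac2{2+\delta'},\qquad r_n=\frac1{\sqrt{nF^{1+\delta}}}.$$

Multiplying (i) by $2/(2+\delta)$ shows that it says exactly $\kappa\le\delta$.

With $\tau_h(s)=F_\chi(hs)/F_\chi(h)$, Fubini's theorem gives

$$M_0(h):=\frac{E[K_1d(\mathcal X_1,\chi)]}{hF}=K(1)-\int_0^1(sK(s))'\tau_h(s)\,ds,$$

$$M_1(h):=\frac{EK_1}{F}=K(1)-\int_0^1K'(s)\tau_h(s)\,ds\ \ge K(1).$$

The bias term is

$$\mathcal B_n=h\,\frac{M_0(h)}{M_1(h)}\,v,\qquad v=\sum_k\varphi_k'(0)e_k .$$

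To compare it with [18] we use one more condition from that paper.

- **(A5)** For each $s\in[0,1]$, $\tau_h(s)$ converges as $h\downarrow0$.

Under (A5), $M_j(h)$ has a limit $M_j$ by dominated convergence, and we put $\mathcal B_n^0=h(M_0/M_1)v$.

## 4. Asymptotic study

### 4.1. Consistency of estimator $\hat\Psi_h(\chi)$

**Theorem 4.1.** *Assume (A4), (C1)–(C3) and (i)–(iii). Then $v\in\mathbb H$, and there is a constant $C$ such that, for all large $n$ and all $t\ge1$,*

$$P\big(\|\hat\Psi_h(\chi)-\Psi(\chi)-\mathcal B_n\|>t\,r_n\big)\le\frac C{t^2}+\frac C{nF^{1+\theta}}.\tag{4.1}$$

*The expansion*

$$\hat\Psi_h(\chi)=\Psi(\chi)+\mathcal B_n+O_p\Big(\frac1{\sqrt{nF_\chi(h)^{1+\delta}}}\Big)\tag{4.2}$$

*holds in each of the following cases:*

*(a) $nF^{1+\theta}\to\infty$, which is automatic if $r_n$ is bounded;*

*(b) $\Psi$ is bounded on a neighborhood of $\chi$.*

*Inequality (4.1) also holds without (i) if $r_n$ is replaced by $(nF^{1+\kappa})^{-1/2}$.*

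In particular, the estimator is consistent under these assumptions whenever $r_n\to0$. The last assertion improves the rate of [18] when the inequality in (i) is strict.

### 4.2. Comparison with the published statement

Theorem 4.4 of [18] reads

$$\hat\Psi_h(\chi)=\Psi(\chi)-\mathcal B_n^0+O_p(r_n),\tag{4.3}$$

and mentions neither (a) nor (b). The minus sign is a misprint, since display (8.12) of its proof has the correct sign.

**Corollary 4.1.** *Assume the conditions of Theorem 4.1, together with (A5) and either (a) or (b). Then $\mathcal B_n=\mathcal B_n^0+o(h)$. If $M_j(h)-M_j=O(h^\lambda)$ for $j=0,1$, then (4.3) holds with a plus sign. If $h=O(r_n)$, as happens when $F=O(h^{2\lambda/\delta})$, then (4.3) holds exactly as printed.*

The differences between (4.2) and (4.3) are not caused by the method of proof.

**Proposition 4.1.** *There are two models with i.i.d. innovations that satisfy (A5) and all hypotheses of Theorem 4.4 in [18], with $\delta=1/2$ and $\delta'=5$, such that:*

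1. *in the first, (a) and (b) hold, but (4.3) fails with either sign;*
2. *in the second, $v=0$, but $\hat\Psi_h(\chi)-\Psi(\chi)$ is not $O_p(r_n)$.*

**Remark 4.1.** Thus the limiting constants cannot in general replace $M_j(h)$. The only situation not covered by (4.2) has $r_n$ unbounded and $\Psi$ unbounded near $\chi$. There the published claim says nothing about consistency, and by part 2 it can be false.

## 5. Bootstrap approximation

This section is independent of Theorem 4.1. Let $\psi=\langle\Psi,e_1\rangle$ and $\hat\psi_h=\langle\hat\Psi_h,e_1\rangle$. The bootstrap of [18] fits $\hat\psi_b$ with a second bandwidth $b$ and draws errors from the centered residuals. It adds these to the values $\hat\psi_b(\mathcal X_i)$ and smooths with bandwidth $h$, giving $\hat\psi^*_{hb}$.

Theorem 5.1 of [18] asserts that the conditional law of $\sqrt{nF}(\hat\psi^*_{hb}-\hat\psi_b)(\chi)$ approaches the law of $\sqrt{nF}(\hat\psi_h-\psi)(\chi)$ in Kolmogorov distance, almost surely. Theorem 5.2 there restates this for an arbitrary direction.

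For $x\in\mathbb H$, let $F_x(t)=P(d(\mathcal X_1,x)\le t)$ and $\phi_x(s)=E[\psi(\mathcal X_1)-\psi(x)\mid d(\mathcal X_1,x)=s]$. Conditions (A1), (A3)–(A5) and (D1)–(D3) of those theorems imply the following, for some positive constants $\beta,\lambda,L,M$.

- **(B1)** $\psi$ is continuous on a neighborhood of $\chi$, $F_\chi(0)=0$, and $F_\chi(t)>0$ for $t>0$.
- **(B2)** For $x$ near $\chi$, $\phi_x(0)=0$ and $|\phi_x'(s)-\phi_x'(0)|\le Ls^\lambda$ on $[0,\beta]$.
- **(B3)** $|F_x(t)-F_\chi(t)|\le M\,d(x,\chi)^\lambda F_\chi(t)$ for all $x$ and $0<t\le\beta$.
- **(B4)** (A4) and (A5) hold, and $M_0>0$.

**Proposition 5.1.** *If $d$ is a semi-metric in the sense of Section 2 and (B1)–(B4) hold, then $\phi_\chi'(0)=0$.*

Condition (D1) of [18] also requires $\phi_\chi'(0)\ne0$. No such model therefore meets the hypotheses of the two bootstrap theorems, and they are true vacuously. Deleting the requirement does not repair them.

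**Proposition 5.2.** *If the clause $\phi_x'(0)\neq0$ is removed from (D1), then Theorem 5.1 of [18] is false.*

**Remark 5.1.** The failure comes from the residual variance, whose consistency is a separate assumption in Krebs (2018) [8]. We do not prove a replacement bootstrap theorem here.

## 6. Appendix: Proofs

Write $\|Z\|_q=(E\|Z\|^q)^{1/q}$. The constant $C$ may change from line to line, but does not depend on $n$, $h$ or $t$.

### 6.1. Proof of Theorem 4.1

**Lemma 6.1.** *Assume (iii). Let $Z_i=z(\mathcal X_i,\mathcal X_{i+1})$ with $z$ Borel and $\mathbb H$-valued, and suppose $P(Z_1\ne0)\le F$. For $2+\delta\le q<\infty$,*

$$E\Big\|\sum_{i=1}^N(Z_i-EZ_i)\Big\|^2\le C\,N\,F^{1-\theta-2/q}\,\|Z_1\|_q^2,\tag{6.1}$$

*where $C$ depends only on $q$ and the sum in (iii). For real $Z_i$ the value $q=\infty$ is also allowed.*

*Proof.* First let $Z_i$ be real, with $m=\|Z_1\|_q<\infty$. Since $Z=\int(\mathbb 1\{Z>s\}-\mathbb 1\{s<0\})\,ds$, Fubini's theorem gives Hoeffding's identity

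$$\operatorname{Cov}(Z_1,Z_{1+k})=\iint\operatorname{Cov}\big(\mathbb 1\{Z_1>s\},\mathbb 1\{Z_{1+k}>t\}\big)\,ds\,dt .$$

The integrand is at most $\alpha(k-1)$ in absolute value, where $\alpha(j):=1$ for $j\le0$. Also $|\operatorname{Cov}(\mathbb 1_A,\mathbb 1_B)|\le\min\{P(A),P(A^c)\}$. For $s\ne0$, either $\{Z_1>s\}$ or its complement lies in $\{|Z_1|\ge|s|\}$, which has probability at most $\min\{F,(m/|s|)^q\}$. The same holds for $t$. So the integrand is bounded by

$$\min\Big\{a_k,\ \Big(\frac m{\max(|s|,|t|)}\Big)^q\Big\},\qquad a_k=\min\{F,\alpha(k-1)\}.$$

This function exceeds a level $x\in(0,a_k)$ on a square of area $4m^2x^{-2/q}$. As $\theta\le1-2/q$,

$$|\operatorname{Cov}(Z_1,Z_{1+k})|\le4m^2\int_0^{a_k}x^{-2/q}\,dx\le\frac{4q}{q-2}\,m^2F^{1-\theta-2/q}\alpha(k-1)^\theta .$$

Summing over the lags proves (6.1) for real variables. The constant stays bounded as $q\to\infty$, which gives the case $q=\infty$.

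For $\mathbb H$-valued $Z_i$, let $G=\sum_{k\le J}\xi_ke_k$, with $\xi_k$ i.i.d. standard normal and independent of the data. Apply the real case to $\langle Z_i,G\rangle$ with $G$ fixed, and average over $G$. The left side becomes $\sum_{k\le J}E\langle\sum_i(Z_i-EZ_i),e_k\rangle^2$. On the right, Jensen's inequality gives

$$E\big[E(|\langle Z_1,G\rangle|^q\mid G)^{2/q}\big]\le\big(E|\langle Z_1,G\rangle|^q\big)^{2/q}\le\|\xi_1\|_q^2\,\|Z_1\|_q^2 .$$

The last step holds because, given $Z_1$, the variable $\langle Z_1,G\rangle$ is centered normal with variance at most $\|Z_1\|^2$. Now let $J\to\infty$. ∎

*Proof of Theorem 4.1.* Put $Y_i=\mathcal X_{i+1}-\Psi(\chi)$ and $\mathcal C_n=E[K_1Y_1]/EK_1$.

*The bias.* Since $E(\mathcal E_2\mid\mathcal X_1)=0$, we have $E[K_1\langle Y_1,e_k\rangle]=E[K_1\varphi_k(d(\mathcal X_1,\chi))]$. By (C2), $|\varphi_k(s)-s\varphi_k'(0)|\le L_kh^{1+\lambda}$ for $s\le h\le\beta$. Hence

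$$\Big|\langle\mathcal C_n,e_k\rangle-h\frac{M_0(h)}{M_1(h)}\varphi_k'(0)\Big|\le L_kh^{1+\lambda}.$$

The ratio $M_0(h)/M_1(h)$ lies in $(0,1]$ by (C1). Squaring and summing over $k$ therefore shows that $v\in\mathbb H$ and, by (C3), that

$$\|\mathcal C_n-\mathcal B_n\|\le Ch^{1+\lambda}=o\big((nF)^{-1/2}\big).\tag{6.2}$$

In particular $\mathcal C_n$ is bounded.

*The fluctuation.* The variables $W_i=K_i(Y_i-\mathcal C_n)$ are centered, and on $\{D_n>0\}$,

$$\hat\Psi_h(\chi)-\Psi(\chi)-\mathcal C_n=\frac1{D_n}\sum_{i<n}W_i .$$

Both $W_i$ and $K_i$ vanish outside an event of probability $F$. Also $K_i\le K(0)$, and $\|W_i\|_{2+\delta'}\le C$ by (ii). Lemma 6.1, with $q=2+\delta'$ and with $q=\infty$, gives

$$E\Big\|\sum_{i<n}W_i\Big\|^2\le CnF^{1-\kappa},\qquad \operatorname{Var}D_n\le CnF^{1-\theta}.$$

Since $ED_n\ge(n-1)K(1)F$, Chebyshev's inequality yields $P(D_n<ED_n/2)\le C/(nF^{1+\theta})$. Applying it again to the numerator,

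$$P\Big(\|\hat\Psi_h(\chi)-\Psi(\chi)-\mathcal C_n\|>\frac t{2\sqrt{nF^{1+\kappa}}}\Big)\le\frac C{t^2}+\frac C{nF^{1+\theta}} .$$

With (6.2) this proves the last assertion of the theorem. Condition (i) is $\kappa\le\delta$, so (4.1) follows, and with it (4.2) in case (a). If $r_n$ is bounded, then (a) holds because $F\to0$ and $\theta<\delta$.

*Case (b).* Since $\theta<\delta/2$, case (a) applies along those $n$ with $nF^{1+\delta/2}\ge1$. For the other $n$ we have $\sqrt{nF}\le r_n$. The estimator is either $0$ or a convex combination of the vectors $\Psi(\mathcal X_i)+\mathcal E_{i+1}$ with $K_i>0$. Hence

$$\|\hat\Psi_h(\chi)\|\le C+\Big(\sum_{i<n}\mathbb 1\{K_i>0\}\|\mathcal E_{i+1}\|^2\Big)^{1/2}.$$

The sum has mean at most $nF\sigma^2$, and $nF\to\infty$. Thus $\hat\Psi_h(\chi)-\Psi(\chi)-\mathcal B_n=O_p(\sqrt{nF})=O_p(r_n)$. ∎

*Proof of Corollary 4.1.* The first claim follows from $M_j(h)\to M_j$ and $M_1\ge K(1)$. Under the stated rate for $M_j(h)$, we get $\mathcal B_n-\mathcal B_n^0=O(h^{1+\lambda})=o(r_n)$. If $h=O(r_n)$, both bias terms are $O(r_n)$. Finally, $h/r_n=o(h^{-\lambda}F^{\delta/2})$ by (C3). ∎

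### 6.2. Proof of Proposition 4.1

In both models $K=\mathbb 1_{[0,1]}$, $\lambda=1$, $\delta=1/2$ and $\delta'=5$. Then (i) holds and $\theta=1/5$.

*Part 1.* Let $U_i$ be i.i.d. and symmetric, with $P(|U_i|\le s)=s(1+\log(1/s))$ on $(0,1]$. Take

$$\mathcal E_i=U_ie_1,\qquad\Psi(x)=|\langle x,e_1\rangle|\,e_2,\qquad d(x,y)=|\langle x-y,e_1\rangle|,\qquad\chi=0 .$$

The solution $\mathcal X_i=U_ie_1+|U_{i-1}|e_2$ is bounded and 1-dependent. We have $\varphi_2(s)=s$, the other $\varphi_k$ vanish, and $\tau_h(s)\to s$. Integration gives

$$\frac{M_0(h)}{M_1(h)}=\frac12-\frac1{4(1+\log(1/h))}.$$

For $h=n^{-1/4}$ all hypotheses hold and $r_n\le n^{-5/16}$. Both $\|\mathcal B_n-\mathcal B_n^0\|$ and $\|\mathcal B_n+\mathcal B_n^0\|$ are at least of order $n^{-1/4}/\log n$. So (4.2) excludes (4.3) with either sign.

*Part 2.* The idea is to let long, rare visits determine $F$, while an equally rare single visit determines the estimate.

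For $m\ge1$ put $\ell_m=2^{7m}$ and $p_m=2^{-43m}$. Let the basis consist of $\chi$ and, for each *level* $m$, vectors $u_{m,1},\dots,u_{m,\ell_m},f_m,g_m$. On finite combinations of basis vectors define $\Psi$ linearly by

$$u_{m,j}\mapsto u_{m,j+1}\quad(j<\ell_m),\qquad f_m\mapsto2^{6m}g_m,$$

with all other basis vectors sent to $0$. Put $\Psi=0$ elsewhere. The i.i.d. innovations are symmetric. For each $m$ they lie in $\{\pm u_{m,1}\}$ with probability $p_m$ and in $\{\pm f_m\}$ with probability $p_m$. Otherwise they are $0$.

Call $\mathcal E_j$ *alive* at time $i\ge j$ if $\Psi^{i-j}\mathcal E_j\neq0$. The number alive at a given time is a sum of independent indicators with mean $\sum_mp_m(\ell_m+2)<1/2$, so it has all moments. Hence $\mathcal X_i=\sum_{j\le i}\Psi^{i-j}\mathcal E_j$ is a stationary solution of (1.1). It satisfies (ii) because $\sum_mp_m2^{42m}<\infty$.

Unless some $\mathcal E_j$ with $j\le0$ is alive at time $k$, the sequence $(\mathcal X_i)_{i\ge k}$ agrees with a fixed function of $(\mathcal E_j)_{j\ge1}$. So $\alpha(k)\le2\sum_{m:\ell_m>k}p_m\ell_m$ for $k\ge2$. Condition (iii) follows, since $\sum_m\ell_m(p_m\ell_m)^{1/5}=\sum_m2^{-m/5}<\infty$.

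List the pairs $\{\pm u_{m,j}\}$ and $\{\pm f_m\}$ by increasing level. Each pair of level $m$ contains $\mathcal X_1$ with probability between $p_m/2$ and $p_m$. For $x$ in a listed pair, let $\rho(x)$ be the probability that $\mathcal X_1$ lies in that pair or a later one. Put $\rho(\chi)=0$ and $\rho=1$ elsewhere, and set $d(x,y)=\rho(x)+\rho(y)$ for $x\ne y$.

Then $F_\chi(0)=0$ and $F_\chi(t)/t\to1$ as $t\downarrow 0$, which gives (A5). Every point other than $\chi$ is isolated, and each coordinate of $\Psi$ vanishes near $\chi$, so the coordinates are continuous. By symmetry every $\varphi_k$ is zero, so $v=0$.

For $2^{43m}\le n<2^{43(m+1)}$, let $h_n$ be the total probability of the pairs of level at least $m$. Then $F=h\asymp2^{-36m}$ and $nF\asymp2^{7m}$. So (C3) holds, and $r_n\asymp2^{11m/2}$.

Now take $n=2^{43m}$. For $i<n$, consider the event that:

- $\mathcal E_i=\pm f_m$;
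- no other innovation is alive at time $i$;
- no other innovation of level at least $m$ is alive at any of the times $1,\dots,n-1$.

For each $j\ne i$ this forbids a set of values of $\mathcal E_j$ of probability at most $1/2$. These probabilities sum to at most $1+2n\sum_{l\ge m}p_l\le4$. The event therefore has probability at least $p_me^{-8}$.

The $n-1$ events are disjoint, so their union has probability at least $e^{-8}/2$. On the $i$th event only $K_i$ is nonzero, and $\|\hat\Psi_h(\chi)\|=\|\mathcal X_{i+1}\|\ge2^{6m}$. Since $\Psi(\chi)=0$ and $2^{6m}/r_n\to\infty$, the claim follows. ∎

### 6.3. Proof of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Let $\mu$ be the law of $\mathcal X_1$ and $c(x)=\phi_x'(0)$. Suppose $c(\chi)>0$; the negative case follows on replacing $\psi$ by $-\psi$. Define

$$A_t(x)=\int_{d(x,y)\le t}(\psi(y)-\psi(x))\,\mu(dy),$$

$$R_t(x)=\int_{d(x,y)\le t}d(x,y)\,\mu(dy)=\int_0^t(F_x(t)-F_x(s))\,ds .$$

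By (B2), for $x$ near $\chi$ and small $t$,

$$|A_t(x)-c(x)R_t(x)|\le Lt^\lambda R_t(x).\tag{6.3}$$

Fix a small $t_0$ with $Lt_0^\lambda<c(\chi)/8$ and $\mu\{y:d(\chi,y)=t_0\}=0$. By dominated convergence, $A_{t_0}/R_{t_0}$ is continuous at $\chi$. Hence (6.3) gives $c(x)\ge c(\chi)/2$ near $\chi$.

Next, $R_t(\chi)\ge tF_\chi(t)M_0(t)/K(0)$ with $M_0(t)\to M_0>0$. By (B3), $|R_t(x)-R_t(\chi)|\le2M\,d(x,\chi)^\lambda tF_\chi(t)$. Combining these with (6.3) and (B3), we find $a,r>0$ such that, for $d(x,\chi)\le2r$ and all small $t$,

$$A_t(x)\ge a\,tF_\chi(t),\qquad F_x(t)\le2F_\chi(t).\tag{6.4}$$

We may assume that $\psi$ is bounded and continuous on the ball of radius $3r$ about $\chi$.

Let $\eta(x)=\max\{r-d(x,\chi),0\}$. This function is 1-Lipschitz and $\int\eta\,d\mu>0$. For $t<r$, exchanging $x$ and $y$ (the usual summation by parts for a symmetric kernel) gives

$$2\int\eta A_t\,d\mu=\iint_{d(x,y)\le t}(\eta(x)-\eta(y))(\psi(y)-\psi(x))\,\mu(dy)\mu(dx)$$

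$$\le t\int_{d(x,\chi)\le2r}\int_{d(x,y)\le t}|\psi(y)-\psi(x)|\,\mu(dy)\mu(dx).$$

By (6.4) and continuity, the inner integral divided by $F_\chi(t)$ is bounded and tends to $0$ for each $x$. The right side is therefore $o(tF_\chi(t))$. By (6.4) the left side is at least $2a\,tF_\chi(t)\int\eta\,d\mu$, a contradiction. ∎

*Proof of Proposition 5.2.* Let $\Psi=0$ and $\mathcal X_i=\mathcal E_i=\varepsilon_ie_1+U_ie_2$. Here the $\varepsilon_i$ are fair signs, the $U_i$ are uniform on $[-1,1]$, and all are independent.

Let $\mathbb T=\mathbb R/\mathbb Z$. Give the disjoint union of $\mathbb T$ and $\mathbb T^3$ the maximum metric on each part, with distance $1$ between the parts. Choose a Borel function $\pi(x)$ of $\langle x,e_2\rangle$ such that the law of $\pi(\mathcal X_1)$ is the equal mixture of the two uniform laws. Let $d(x,y)$ be the distance from $\pi(x)$ to $\pi(y)$. Take $\pi(\chi)\in\mathbb T$, $K=\mathbb 1_{[0,1]}$, $h=n^{-9/10}$ and $b=n^{-2/5}$.

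For $t\le1/2$ we have $F_x(t)=t$ or $4t^3$, according to the part containing $\pi(x)$. This gives (A5), (D2) and (D3) of [18]. The data are bounded and independent, and $\psi=0$. The remaining conditions hold by substitution, in the notation of [18], with $p=3$, $\nu=\alpha=1$, $\gamma=1/10$, $a$ large, and one ball of radius $h$ in (D6).

Given the $U_i$, the estimate $\hat\psi_h(\chi)$ is a mean of $D_n$ independent signs. The binomial variable $D_n$ satisfies $D_n/(nh)\to1$ almost surely, by the Chernoff bound. So $\sqrt{nh}\,\hat\psi_h(\chi)$ is asymptotically standard normal.

The bootstrap statistic has conditional variance $\hat\sigma^2nh/D_n$, where $\hat\sigma^2$ is the empirical variance of the residuals. Variance is lower semicontinuous under weak convergence. Validity of the bootstrap would therefore force $\liminf\hat\sigma^2\ge1$ almost surely.

Let $N_i$ count the $j<n$ with $d(\mathcal X_j,\mathcal X_i)\le b$. The $i$th residual is a sign minus a mean of $N_i$ signs that includes it. Its second moment given the $U_j$ is $1-1/N_i$. Hence

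$$E\hat\sigma^2\le P(N_1>1)+o(1)\le\tfrac12+4nb^3+o(1)\to\tfrac12,$$

which contradicts Fatou's lemma. ∎
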